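\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Nq}{\mathscr{N}_q}

\title{The limits of plug-and-play dual-tree runtime analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curtin, Lee, March and Ram bounded the runtime of cover tree dual-tree
algorithms in terms of a product $k(N+i_t+\theta)$. Here $N$ is the dataset
size, $k$ bounds the number of reference nodes held at once, $i_t$ is the
imbalance of the query tree, and $\theta$ measures a mismatch of scales. We
show how far this product can be lowered when the expansion constant is bounded
and cost is counted in distance evaluations. For each fixed $k\ge2$, the
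worst-case cost is $\Theta(\min\{N+i_t+\theta,\ N\log^kN\})$. For
$k\ge4\log_2N$ it is $\Theta(\min\{k(N+i_t+\theta),\ N^2\})$, so the original
product is optimal until it reaches brute force. The upper bounds apply to every
pruning rule. The lower bounds apply to every randomized algorithm for
bichromatic nearest neighbor search or range search in general metric spaces,
even if both trees are supplied and both sets have expansion constant $2$. We
also show that better tree construction cannot remove the imbalance. The
imbalances of any two cover trees on one set differ by at most $5N$, and they
are $\Omega(N\log N)$ with high probability for a sample from any fixed density
on $\mathbb{R}^d$.
\end{abstract}

\section{Dual-tree runtime bounds}

Nearest neighbor search, range search and kernel summation can all be solved by
examining every pair formed from a query set $S_q$ and a reference set $S_r$.
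With $N$ points in each set, this takes $N^2$ distance evaluations. A dual-tree
algorithm \citep{gray} indexes both sets by trees and discards pairs of subtrees
in bulk. With cover trees \citep{bkl} and data of bounded expansion constant,
one hopes for a cost of $O(N)$ once the trees are built. Bounds of this kind
were stated by \citet{ram}.

In the framework of \citet{tree}, a problem is specified by a point-to-point
function \texttt{BaseCase()} and a pruning rule \texttt{Score()}.
\citet[Theorem 1]{plug} proved that if these take time $\chi$ and $\psi$, then
the standard cover tree traversal takes time
\begin{equation}\label{eq:plug}
O\big(c_r^4\,\chi\psi\,|R^*|\,(N+i_t(\T_q)+\theta)\big).
\end{equation}
Here $c_r$ is the expansion constant of $S_r$ and $|R^*|$ is the largest number
of reference nodes held at once. The imbalance $i_t(\T_q)$ counts the levels
skipped in the query tree, and $\theta$ accounts for reference levels below the
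bottom of the query tree. To analyze a new problem, one essentially only has to
bound $|R^*|$.

The terms $i_t$ and $\theta$ separate \eqref{eq:plug} from a linear bound.
\citet{plug} proposed reducing the imbalance through new construction
algorithms, and \citet{kmeans} used the imbalance in a bound for $k$-means,
noting that it appears to be linear in practice. \citet{gaps} pointed out that
no linear bound on it was known, and \citet{paired} gave another upper bound with
a different imbalance parameter. These works leave open whether such terms are
due to the trees, to the traversal, to its analysis, or to the problems
themselves.

We answer this question for bounded $c_r$. Suppose that $|R^*|\le k$ and
$i_t(\T_q)+\theta=O(hN)$ with $h\ge1$, so that \eqref{eq:plug} allows a cost of
order $kh$ per query. We show that $kh$ can be replaced by
\begin{equation}\label{eq:phi}
\Phi_D(k,h)=\sum_{m=1}^{k}\min\left\{h,\ \binom{D+m}{m}\right\}
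\end{equation}
with $D=O(\log N)$. Conversely, for $k\ge2$, every algorithm for nearest
neighbor search or range search in general metric spaces needs
$\Omega(\min\{N,\Phi_D(k,h)\})$ distance evaluations per query in the worst
case, with $D=\Omega(\log N)$. Thus, for fixed $k$, the imbalance must be paid in
full until it reaches $N\log^kN$, and beyond that point it costs nothing more.

Section \ref{sec:prelim} collects the background. Section \ref{sec:imb} shows
that imbalance is determined by the data up to an additive $O(N)$. The upper
bound is proved in Section \ref{sec:upper}, and the lower bound, which is our
main result, in Section \ref{sec:lower}. Section \ref{sec:range} shows that the
exponent in the range search bound of \citet{plug} is optimal up to an additive
constant.

\section{Preliminaries}\label{sec:prelim}

The sets $S_q$ and $S_r$ have $N\ge2$ points each and lie in a space with metric
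$d$. Logarithms are to base $2$. Table \ref{tab} lists our notation; subscripts
$q$ and $r$ refer to the query and reference sides. Results of \citet{plug} are
numbered as in the arXiv version.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
{\bf Symbol} & {\bf Meaning}\\ \hline
$p_v$, $s(v)$, $\bar v$ & Point, scale and parent of a node $v$\\ \hline
$\lambda_v$ & $2^{s(v)+1}$, which is $0$ for a leaf\\ \hline
$s_{\min}$ & Smallest scale of a non-leaf node\\ \hline
$\delta$, $\eta$ & Smallest nonzero and largest distance in a set\\ \hline
$B(p,\Delta)$ & Points of the set at distance at most $\Delta$ from $p$\\ \hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\subsection{Cover trees}

A cover tree on $S$ has levels $C_s\subseteq S$ for $s\in\mathbb{Z}$, with
$|C_s|=1$ for large $s$ and $C_s=S$ for small $s$. They satisfy three conditions.
\begin{itemize}
\item \emph{Nesting:} $C_s\subseteq C_{s-1}$.
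\item \emph{Covering:} each point of $C_{s-1}$ has a parent in $C_s$ at distance
less than $2^s$.
\item \emph{Separation:} distinct points of $C_s$ are more than $2^s$ apart.
\end{itemize}
We use the explicit representation, in which chains of only children are
contracted. A non-leaf node of scale $s$ is thus a point of $C_s$ with at least
two children in $C_{s-1}$, and leaves have scale $-\infty$. There are $|S|$
leaves and fewer than $|S|$ other nodes. Every point below $v$ is within
$\lambda_v$ of $p_v$. Covering and separation give
\begin{equation}\label{eq:smin}
2^{s_{\min}-1}<\delta<2^{s_{\min}}.
\end{equation}

\subsection{Expansion constant}

The expansion constant of $S$ \citep{kr} is the least $c\ge2$ with
$|B(p,2\Delta)|\le c\,|B(p,\Delta)|$ for all $p\in S$ and $\Delta>0$. A cover
tree node has at most $c^4$ children \citep[Lemma 4.1]{bkl}. We also need a depth
bound. The argument is the usual one from those two papers, and we include it
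for completeness.

\begin{lemma}\label{lem:depth}
A cover tree on $N$ points with expansion constant $c$ has depth at most
$7(c+1)\ln N$.
\end{lemma}

\begin{proof}
Let the leaf holding $p$ have an ancestor of scale $s$. That ancestor has two
children more than $2^{s-1}$ apart, so one of them holds a point $x$ whose
distance $r=d(p,x)$ satisfies $2^{s-2}<r\le3\cdot2^s$. The balls $B(p,2^{s-4})$
and $B(x,2r/3)$ are disjoint subsets of $B(p,2^{s+3})$, and
$B(p,2^{s-4})\subseteq B(x,4r/3)$. Hence
$|B(p,2^{s+3})|\ge(1+1/c)|B(p,2^{s-4})|$. If the leaf has $D$ proper ancestors,
then at least $D/7$ of their scales are congruent modulo $7$. Therefore
$(1+1/c)^{D/7}\le N$.
\end{proof}

Our hard inputs are built from the following family. Its expansion constant does
not depend on the scales, so we are free to choose them. We write $|v|$ for the
length of a string and $x\wedge y$ for the longest common prefix of two strings.

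\begin{lemma}\label{lem:ultra}
Let $c\ge2$ be an integer and $S=\{0,\dots,c-1\}^n$. Assign an integer $s(v)$ to
each string $v$ of length less than $n$, with $s(v)<s(\bar v)$, and put
\[
d(x,y)=\tfrac34\,2^{s(x\wedge y)}\qquad(x\ne y).
\]
Then $d$ is an ultrametric with expansion constant $c$. The tree of prefixes,
with points $p_v=v0\cdots0$ and scales $s(v)$, is a cover tree on $S$.
\end{lemma}

\begin{proof}
The ultrametric inequality holds because $s$ decreases along paths. The balls
around $x$ are the sets of leaves below the prefixes of $x$, and each is $c$ times
as large as the previous one. The radii at which they appear differ by factors of
at least $2$, so $(\Delta,2\Delta]$ contains at most one of these radii.

Put $C_\sigma=\{p_v:s(v)\le\sigma<s(\bar v)\}$, where $s(\bar v)=\infty$ for the
root. Nesting follows from $p_{v0}=p_v$. A point of
$C_{\sigma-1}\setminus C_\sigma$ is at distance $\frac342^\sigma$ from its parent.
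Two points of $C_\sigma$ have a longest common prefix of scale at least
$\sigma+1$, so they are at least $\frac322^\sigma$ apart.
\end{proof}

\section{Tree imbalance}\label{sec:imb}

The first way one might try to improve \eqref{eq:plug} is to build a better tree.
We recall the quantity to be minimized.

\begin{defn}[\citealp{plug}]
The imbalance $i_n(v)$ of a node is $0$ for the root, $s(\bar v)-s(v)-1$ for any
other non-leaf node, and $\max\{s(\bar v)-s_{\min}-1,0\}$ for a leaf. The
imbalance of a cover tree is $i_t(\T)=\sum_v i_n(v)$.
\end{defn}

A set usually has many cover trees, but all of them have nearly the same
imbalance.

\begin{thm}\label{thm:imb}
Let $S$ be any metric space with $N\ge2$ points, let $M$ be a minimum spanning
tree of $S$ with edge lengths $|e|$, and put
\[
H(S)=\log\frac{\eta}{\delta}+\sum_{e\in M}\log\frac{|e|}{\delta}.
\]
Every cover tree $\T$ on $S$ satisfies $H(S)-3N\le i_t(\T)\le H(S)+2N$.
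\end{thm}

\begin{proof}
Let $a=s_{\min}$ and let $b$ be the scale of the root. A pair $(p,s)$ with
$p\in C_s$ and $a<s\le b$ is either a non-leaf node or exactly one of the skipped
levels counted by $i_t$, and every counted level is such a pair. Thus
\begin{equation}\label{eq:levels}
i_t(\T)=(b-a)+\sum_{s>a}(|C_s|-1)-N'\qquad\text{for some }0\le N'\le N-1.
\end{equation}
From \eqref{eq:smin} and $2^{b-1}<\eta\le2^{b+2}$ we get
$\log(\eta/\delta)-3\le b-a\le\log(\eta/\delta)+1$. We claim that
\begin{equation}\label{eq:sandwich}
\#\{e\in M:|e|>2^s\}\ \le\ |C_s|-1\ \le\ \sum_{e\in M}\min\{1,2^{1-s}|e|\}.
\end{equation}

For the first inequality, join all pairs of points at distance at most $2^s$. The
number of components is one more than the left side. Each component meets $C_s$,
since a point reaches its ancestor in $C_s$ by steps shorter than $2^s$.

For the second, delete from $M$ the edges longer than $2^{s-1}$. A remaining
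component of total length $W$ has a closed walk of length $2W$ through all its
points. By separation it contains at most $1+2W/2^s$ points of $C_s$. Summing
over components gives the claim.

Now sum \eqref{eq:sandwich} over $s>a$. An edge with $x=\log(|e|/\delta)$
satisfies $2^{x+a-1}<|e|<2^{x+a}$. It contributes at least
$\lfloor x\rfloor-1\ge x-2$ on the left. On the right it contributes at most
\[
\sum_{j\ge0}\min\{1,2^{x-j}\}=\lfloor x\rfloor+1+2^{x-\lfloor x\rfloor}\le x+2.
\]
There are $N-1$ edges, and substitution in \eqref{eq:levels} finishes the proof.
\end{proof}

Any two cover trees on $S$ therefore have imbalances within $5N$ of each other.
No construction algorithm can reduce $N+i_t(\T_q)+\theta$ by more than a factor
of $6$. A similar sum of logarithms governs the size of planar quadtrees
\citep{beg}; Theorem \ref{thm:imb} needs no assumption on dimension. It also
shows that superlinear imbalance is typical of random data.

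\begin{cor}\label{cor:iid}
Fix $\gamma>0$ and a distribution $\mu$ with a density on Euclidean
$\mathbb{R}^d$. With probability tending to $1$, every cover tree on $N$
independent samples from $\mu$ has imbalance at least $(1/d-\gamma)N\log N$.
\end{cor}

\begin{proof}
Let $r=N^{-1/d}/\log N$. By the Lebesgue differentiation theorem, for almost every
$x$ the ball of radius $r$ around $x$ has mass $o(1/N)$. Dominated convergence and
Markov's inequality show that, with probability tending to $1$, only $o(N)$
samples have another sample within distance $r$. Rooting $M$ and considering the
edge from each point to its parent, we find $N-o(N)$ edges longer than $r$.

Next, fix a unit cube of positive mass and cut it into $\Theta(N^2/\log N)$ equal
subcubes. With probability tending to $1$, the cube receives $\Omega(N)$ samples
and two of them share a subcube. This is the birthday bound, for which equally
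likely cells are the worst case. Hence $\delta\le N^{-2/d+o(1)}$. All terms of
$H(S)$ are nonnegative, so $H(S)\ge(1/d-o(1))N\log N$, and Theorem \ref{thm:imb}
applies.
\end{proof}

\section{General upper bound}\label{sec:upper}

The second way to improve \eqref{eq:plug} is to analyze the traversal more
closely. Algorithm \ref{alg} restates it.\footnote{As in the prose description of
\citet{plug}, a query recursion scores the child. We also write out the base
cases between leaves at the end of the recursion.} It starts with the query root
and with a set $R$ containing only the reference root. We write $p_q$, $s_q$ and
$\lambda_q$ for the point, scale and radius of the current query node $\Nq$. The
largest size of the argument $R$ over all calls is $|R^*|$, and
\[
\theta=N\max\{0,\ \min\{\log(\delta_q/\delta_r),\,N\}\}.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE {\bf Input:} query node $\Nq$ and set $R$ of reference nodes (return if
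$R=\emptyset$)
\STATE $E\gets$ the nodes of $R$ that have the largest scale
\IF{that scale exceeds $s_q$}
  \STATE \COMMENT{Reference recursion}
  \STATE call \texttt{BaseCase}$(p_q,p_v)$ for each $v\in R$
  \STATE \emph{expand} each node of $E$, that is, replace it in $R$ by its
  children
  \STATE recurse on $\Nq$ and $\{v\in R:\texttt{Score}(\Nq,v)\ne\infty\}$
\ELSIF{$\Nq$ is not a leaf}
  \STATE \COMMENT{Query recursion}
  \STATE for each child $\mathscr{N}$ of $\Nq$, recurse on $\mathscr{N}$ and
  $\{v\in R:\texttt{Score}(\mathscr{N},v)\ne\infty\}$
\ELSE
  \STATE call \texttt{BaseCase}$(p_q,p_v)$ for each $v\in R$
\ENDIF
\end{algorithmic}
\caption{The cover tree traversal analyzed by \citet{plug}.}\label{alg}
\end{algorithm}

\begin{defn}
Fix \texttt{BaseCase()} and \texttt{Score()}, and let $k,h\ge1$ be integers. An
input, consisting of two sets and their cover trees, has \emph{type} $(c,k,h)$ if
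\[
c_r\le c,\qquad |R^*|\le k,\qquad i_t(\T_q)+\theta\le10hN.
\]
\end{defn}

The constant $10$ is only for convenience. On inputs of this type,
\eqref{eq:plug} reads $O(c^4\chi\psi\,khN)$.

The calls of Algorithm \ref{alg} form a tree that branches only at query
recursions. We call its root-to-leaf paths \emph{chains}; there are at most $N$ of
them. The first lemma is the count behind \eqref{eq:plug}, with explicit
constants.

\begin{lemma}[\citealp{plug}]\label{lem:count}
There are at most $5N+i_t(\T_q)+\theta$ reference recursions.
\end{lemma}

\begin{proof}
Along a chain, successive reference recursions expand strictly decreasing scales,
and fewer than $N$ scales are available. So fewer than $N$ of them occur at the
query root. At any other query node $y$, the expanded scales lie in
$(s(y),s(\bar y)]$. At most $i_n(y)+1$ of these exceed the $s_{\min}$ of the query
tree. Any others occur only when $y$ is a leaf, and by \eqref{eq:smin} they number
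at most $\theta/N+2$. Now sum over fewer than $2N$ nodes, of which $N$ are leaves.
\end{proof}

The new ingredient is a second count, which ignores scales altogether. It limits
the number of recursions in which few nodes are left waiting.

\begin{lemma}\label{lem:potential}
Let $\T_r$ have depth at most $D$, and let $m\ge1$. On any chain, fewer than
$\binom{D+m}{m}$ reference recursions have $|R\setminus E|<m$.
\end{lemma}

\begin{proof}
Sort the depths of the non-leaf nodes of $R$ in nondecreasing order, append copies
of $D$, and let $\pi(R)$ consist of the first $m$ entries. There are
$\binom{D+m}{m}$ possible lists, which we order lexicographically. Deleting a node
never decreases $\pi(R)$, so neither pruning nor a query recursion does.

Consider the expansion of $E$. Let $e<D$ be the least depth in $E$, and let $z$
count the non-leaf nodes of $R\setminus E$ with depth at most $e$. All new nodes
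are deeper than $e$. Thus the first $z$ entries of the padded sorted list are
unchanged, while entry $z+1$ rises from $e$ to a larger value. So $\pi(R)$ does not
decrease, and it strictly increases if $z<m$. Since $z\le|R\setminus E|$, the
lemma follows.
\end{proof}

\begin{thm}\label{thm:upper}
For any \texttt{BaseCase()} and \texttt{Score()}, consider an input of type
$(c,k,h)$, and let $D=\lceil7(c+1)\ln N\rceil$. The calls that Algorithm \ref{alg}
makes to these functions involve
\[
O\big(c^4N\,\Phi_D(k,h)\big)
\]
distinct pairs of points, and the algorithm runs in time
$O\big(c^4\chi\psi\,kN\min\{h,\binom{D+k}{k}\}\big)$.
\end{thm}

\begin{proof}
For $1\le m\le k$, let $A_m$ count the reference recursions with $|E|\ge k-m+1$.
Each of these has $|R\setminus E|<m$. Lemmas \ref{lem:depth}, \ref{lem:count} and
\ref{lem:potential} give
\[
A_m\le\min\left\{15hN,\ N\binom{D+m}{m}\right\}.
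\]
A recursion is counted by exactly $|E|$ of the numbers $A_m$. The total number of
expansions is therefore $\sum_mA_m\le15N\Phi_D(k,h)$.

Each expansion introduces at most $c^4$ pairs, and entering a query node
introduces at most $k$. Since $\Phi_D(k,h)\ge k$, the first bound follows. For the
second, there are $A_k$ reference recursions, each taking time $O(c^4\chi\psi k)$,
and all other work takes time $O(\chi\psi kN)$.
\end{proof}

For fixed $c$ and $k$ and constant-time rules, the runtime is $O(N\log^kN)$
however large $i_t$ and $\theta$ are. One might expect $O(kN\log N)$, since there
are only $k$ nodes in $R$ and the tree has logarithmic depth. Reasoning of this
kind appears in early cover tree proofs, and \citet[Section 5.3]{thesis} noticed
that it is invalid. \citet{gaps} then gave a search that holds two candidates and
whose number of iterations is quadratic in the depth. Theirs is the closest
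precedent for the next section. It concerns particular traversals, and its tree
has depth of order $\sqrt N$, so its expansion constant is unbounded. We show that
every exponent $k\ge2$ occurs, at expansion constant $2$ and for all algorithms.

\section{Lower bound for nearest neighbor search and range search}
\label{sec:lower}

The last way to improve \eqref{eq:plug} is to change the algorithm. We consider
three problems. For each query, \emph{nearest neighbor search} returns a closest
reference point, \emph{range search} returns the reference points at distance in
$[l,u]$, and \emph{range count} returns their number. In this section $l=0$.

The type of an input is measured with the rules used by \citet{plug}. Let
$d_{\min}=d(p_q,p_v)-\lambda_q-\lambda_v$. The range rule keeps $v$ when
$d_{\min}\le u$. The nearest neighbor rule keeps $v$ when
$d_{\min}<\hat d(p_q)+\lambda_q$. Here $\hat d(p_q)$ is the least distance that
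\texttt{BaseCase()} has seen for $p_q$, and is initially $\infty$.

\begin{defn}
A \emph{distance algorithm} is given both cover trees and all distances within
$S_q$ and within $S_r$. It may adaptively evaluate distances between a query and a
reference point, and its \emph{cost} is the expected number of evaluations. It may
be randomized, and on every metric input it must be correct with probability at
least $2/3$.
\end{defn}

All other computation is free, so the algorithm can build any index it likes on
either set. Algorithm \ref{alg}, with the rules above and with cached distances,
is a distance algorithm, and Theorem \ref{thm:upper} bounds its cost.

\subsection{The hard inputs}

The traversal expands nodes in order of decreasing scale. By Lemma
\ref{lem:ultra}, we can choose this order without changing the expansion constant.
We give each query many reference points that nearly tie for nearest. We then
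choose scales so that these points are examined in small batches, while all later
batches wait inside a few tiny clusters.

Let $N=2^n$ and $S_r=\{0,1\}^n$, and write $o=0^n$.

\begin{defn}
A \emph{layout} consists of positive integers $a,\ell,w,J,P$ with $a+\ell\le n$,
strings $z_0>z_1>\dots>z_{J-1}=0^a$ of length $a$ in lexicographic order, and $w$
nodes of depth $n-\ell$ below each $z_j$. The subtrees at these $wJ$ nodes are
called \emph{blocks}, and one block must contain $o$. A \emph{target set} consists
of one leaf from each block, and must include $o$.
\end{defn}

Two strings are \emph{comparable} if one is a prefix of the other. Let $j(v)$ be
the least $j$ such that $v$ is comparable with $z_j$; if there is none, let
$j(v)=j(\bar v)$. Then $j(v)\ge j(\bar v)$ always. Give each non-leaf node the
\emph{time} and scale
\[
t(v)=P\,j(v)+|v|-(n-\ell)+1,\qquad
s(v)=\begin{cases}-5t(v)&\text{if }t(v)\ge1,\\
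n+5-5t(v)&\text{if }t(v)\le0,\end{cases}
\]
and put $t(v)=\infty$ for leaves. Lemma \ref{lem:ultra} provides the metric and the
cover tree on $S_r$. The scale drops by at least $5$ along every edge, and nodes in
blocks have scale at most $-5$. The largest finite time is the \emph{duration}
\[
T=P(J-1)+\ell,
\]
and $\delta_r=\frac342^{-5T}$.

The query set is a second copy of $\{0,1\}^n$, again with the metric and tree of
Lemma \ref{lem:ultra}. We use two variants.
\begin{enumerate}
\item[(i)] Each non-leaf node $v$ has scale $n-|v|$. Then $i_t(\T_q)=0$ and
$\theta\le(5T+1)N$.
\item[(ii)] The scales are the same, except that one node of depth $n-1$ has scale
$-5T-5$. We call its two leaves \emph{twins}. Then $\theta=0$ and
$i_t(\T_q)=(N-2)(5T+5)+5T+6$.
\end{enumerate}
In both variants, $c_q=c_r=2$ and $i_t(\T_q)+\theta\le10TN$. Every finite query
scale differs from every finite reference scale by at least $5$.

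Finally, choose a target set $X_q$ for each query $q$, using the same one for both
twins. Let $\epsilon=\delta_r/4$, let $L$ be the larger of the diameters of $S_q$
and $S_r$, and define
\begin{equation}\label{eq:cross}
d(q,p)=L+f_q(p),\qquad
f_q(p)=\begin{cases}0&\text{if }p=o,\\
\frac12d(p,X_q)+\epsilon&\text{otherwise.}\end{cases}
\end{equation}
The range is $[0,L]$. For every query, $o$ is the unique nearest neighbor and the
only point in range.

Given a query $q$ that is not a twin and a point $x\in X_q\setminus\{o\}$, the
\emph{$(q,x)$-modification} changes the single value $f_q(x)$ from $\epsilon$ to
$-\epsilon$. This changes the answer for $q$ in all three problems.

\begin{lemma}\label{lem:metric}
Equation \eqref{eq:cross} and each of its modifications define a metric on
$S_q\cup S_r$.
\end{lemma}

\begin{proof}
In every case $f_q(p)$ is within $\epsilon$ of $\frac12d(p,X_q)$. So for $p\ne p'$,
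\[
|f_q(p)-f_q(p')|\le\tfrac12d(p,p')+2\epsilon\le d(p,p').
\]
Each target set has one point in each block, and blocks have diameter less than
$2^{-5}$. Thus $|f_q(p)-f_{q'}(p)|\le2^{-6}+2\epsilon<1$. This is less than
$d(q,q')$ unless $q$ and $q'$ are the twins, for which $f_q=f_{q'}$. The remaining
triangle inequalities hold because any two distances between $S_q$ and $S_r$ sum
to at least $2(L-\epsilon)\ge L$.
\end{proof}

\begin{defn}
A non-root reference node $v$ is \emph{live} at the integer time $\tau$ for a target
set $X$ if its subtree meets $X$, it is not a leaf other than $o$, and
$t(\bar v)\le\tau<t(v)$. The \emph{width} of a layout is the largest number of live
nodes over all $\tau$ and $X$.
\end{defn}

\begin{lemma}\label{lem:width}
On the input \eqref{eq:cross}, under either pruning rule, $|R^*|$ is at most the
width of the layout.
\end{lemma}

\begin{proof}
Under the nearest neighbor rule we always have $\hat d(p_q)\ge L$. A node holding
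$o$ can therefore be pruned only if $\Nq$ is a leaf and $\hat d(p_q)=L$. In a
reference recursion, either this has already happened on the chain, or
\texttt{BaseCase}$(p_q,o)$ is called before any scoring. In both cases
$\hat d(p_q)=L$. So under either rule, with $q=p_q$, a node $v$ survives a reference
recursion only if
\begin{equation}\label{eq:survive}
f_q(p_v)\le\lambda_v+2\lambda_q.
\end{equation}

We prove the following invariant along each chain: if the latest reference
recursion expanded nodes of time $\tau$, then all nodes of $R$ are live at time
$\tau$ for $X_{p_q}$. Before the first reference recursion, $|R|\le1$. The condition
$t(\bar v)\le\tau<t(v)$ holds because times are expanded in increasing order.

Consider a new child $v$ in a reference recursion. Both $s(v)$ and $s_q$ are at most
$s(\bar v)-5$, so the right side of \eqref{eq:survive} is at most
$\frac3{16}2^{s(\bar v)}$. If the subtree of $v$ misses $X_q$, the left side is at
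least $\frac382^{s(\bar v)}$, and $v$ is pruned. If $v$ is a leaf in
$X_q\setminus\{o\}$, then $\bar v$ is in a block, which forces $s_q\le-5T-5$. Then
$\lambda_v+2\lambda_q\le2^{-5T-3}<\epsilon=f_q(p_v)$, and again $v$ is pruned.

A query recursion only deletes nodes, but it may change $p_q$. If $s_q\ge1$, no node
in a block has been expanded yet on this chain. Whether the subtree of a node of $R$
meets $X_q$ then does not depend on $q$. Otherwise the children of $\Nq$ are the
twins, which share their target set. The invariant is preserved in both cases.
\end{proof}

Next we show that any algorithm must find the targets, and that finding one takes
$\Omega(\ell)$ evaluations. Altering an unexamined distance and hiding a leaf in a
tree are standard devices for distance oracles; compare \citet{kl}.

\begin{lemma}\label{lem:cost}
For every layout, either variant, and every distance algorithm for one of the three
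problems, there are target sets for which the cost on the input \eqref{eq:cross} is
at least $(N-2)(wJ-1)\ell/6$.
\end{lemma}

\begin{proof}
First fix the target sets. Run the algorithm with the same random bits on the input
and on its $(q,x)$-modification. By Lemma \ref{lem:metric}, both runs are correct
with probability at least $1/3$, and then their outputs differ. The runs agree unless
$d(q,x)$ is evaluated. So $d(q,x)$ is evaluated on the unmodified input with
probability at least $1/3$.

Now choose the target sets uniformly and independently, apart from the twins. Fix a
query $q$ that is not a twin and a block that does not contain $o$. Let $x$ be the
target of $q$ in this block, and let $V$ count the evaluations between $q$ and the
block. Condition on the random bits and on all other targets.

We claim that at each step, the values of $x$ consistent with the answers so far are
exactly the leaves below some node $y$. Initially $y$ is the root of the block. An
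evaluation $d(q',p)$ has the same answer for all these values unless $q'=q$ and $p$ is
below $y$. In that case $d(p,X_q)=d(p,x)$, and the answer reveals exactly $p\wedge x$.
The node $y$ then moves to $p$ if $x=p$, and otherwise to the child of $p\wedge x$
that does not lead to $p$. This proves the claim.

Since $x$ is uniform below $y$, such an evaluation moves $y$ down by $i$ or more
levels with probability at most $2^{1-i}$. The expected descent per evaluation is thus
at most $2$, and the expected total descent is at most $2\,\mathbb{E}V$. If $d(q,x)$ is
evaluated, the total descent is $\ell$. Removing the conditioning gives
$\mathbb{E}V\ge\ell/6$.

Sum this over at least $N-2$ queries and $wJ-1$ blocks. Some choice of target sets
costs at least the average.
\end{proof}

\subsection{Narrow layouts}

It remains to make $wJ\ell$ large while keeping the width and duration small. We use
two schedules. The first handles one batch after another, and the second overlaps
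them.

\begin{lemma}\label{lem:schedule}
\begin{enumerate}
\item[(a)] If $P=n$ and each $z_j$ has at most $m-1$ ones, the width is at most
$w+m-1$.
\item[(b)] If $P=\ell=1$ and $w=2^{n-a-1}$, the width is at most $2w+2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if the subtree of $v$ meets a target set, then
\begin{equation}\label{eq:wait}
j(\bar v)\le j<j(v)\quad\Longrightarrow\quad
v=\bar v0\ \text{ and }\ \bar v1\text{ is a prefix of }z_j.
\end{equation}
Indeed, $\bar v$ is comparable with the distinct strings $z_{j(\bar v)}$ and
$z_{j(v)}$. It is therefore a proper prefix of both, and hence of $z_j$, which lies
between them. The node $v$ is a prefix of $z_{j(v)}$, but by minimality it is not a
prefix of the larger string $z_j$. This proves \eqref{eq:wait}. Now fix a time $\tau$
and put $\tau'=\tau+n-\ell-1$.

(a) Let $j=\lfloor\tau'/n\rfloor$. If $j<0$, no node is live, and if $j\ge J$, only $o$
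is live. Otherwise each live $v$ has $j(\bar v)\le j\le j(v)$. Live nodes have disjoint
subtrees. Each one with $j(v)=j$ contains one of the $w$ targets below $z_j$, so there
are at most $w$ of these. By \eqref{eq:wait}, the others correspond to distinct ones in
$z_j$.

(b) A live non-leaf node of depth $i$ satisfies $j(\bar v)\le j\le j(v)$ with
$j=\tau'-i+1$. By \eqref{eq:wait}, at most one such node has $j(v)>j$. Those with
$j(v)=j$ are comparable with $z_j$, so there are at most $\max\{1,2^{i-a}\}$ of them.
Summing over $1\le i<n$ and allowing for $o$ gives at most $2n+2^{n-a}$.
\end{proof}

In (a), a few waiting nodes support a binomial number of batches. The same kind of
count appears in binomial checkpointing \citep{griewank}.

\begin{lemma}\label{lem:layout}
Let $n\ge40$, $k\ge2$ and $h\ge1$ be integers, and put
\begin{equation}\label{eq:F}
F=\begin{cases}\Phi_{\lfloor n/20\rfloor}(k,h)&\text{if }k<4n,\\
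\min\{kh,N\}&\text{if }k\ge4n.\end{cases}
\end{equation}
There is a layout of width at most $k$ and duration at most $h$ with $wJ\ge2$ and
$wJ\ell=\Omega(F)$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Suppose first that $k\ge4n$. We may assume $k\le N$. Let $w$ be the power of two with
$k/8<w\le k/4$, and take
\[
P=\ell=1,\qquad a=n-1-\log w,\qquad J=\min\{h,2^a\},
\]
with the $J$ smallest strings of length $a$. The duration is $J\le h$. By Lemma
\ref{lem:schedule}(b), the width is at most $k/2+2n\le k$. Also
$wJ=\min\{wh,N/2\}\ge F/8\ge2$.

Now suppose that $k<4n$. Put
\[
D=\lfloor n/20\rfloor,\quad g(m)=\binom{D+m}{m},\quad a=\lfloor n/2\rfloor,\quad
\ell=\min\{h,\lfloor n/4\rfloor\},\quad P=n.
\]
Below any string of length $a$ there is room for $2^{n-a-\ell}\ge2^{n/4}>k$ blocks.

Fix $1\le m\le k$. At least $g(m-1)$ strings of length $a$ have at most $m-1$ ones. This
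is clear if $D+m-1\le a$. Otherwise $m-1\ge a/2$, so at least $2^{a-1}$ strings qualify,
while
\[
g(m-1)\le\binom{5n}{D}\le(100e)^{n/20}<2^{0.41n}\le2^{a-1}.
\]
Choose $J=\min\{g(m-1),\max\{1,\lfloor h/n\rfloor\}\}$ of these strings, including $0^a$.
Take $w=k-m+1$ if $J\ge2$. If $J=1$, the only string is $0^a$, and we take $w=k$. In both
cases $wJ\ge2$, the width is at most $k$ by Lemma \ref{lem:schedule}(a), and
$T=n(J-1)+\ell\le h$.

We have $J\ell\ge\min\{h,g(m)\}/10$. This is immediate if $\ell=h$. Otherwise
$\ell\ge n/5\ge D+1$, and it follows from $g(m)\le(D+1)g(m-1)$ and
$\max\{1,\lfloor h/n\rfloor\}\ge h/(2n)$. The best choice of $m$ therefore gives
$wJ\ell\ge G/10$, where
\[
G=\max_{1\le m\le k}(k-m+1)\min\{h,g(m)\}.
\]
Finally we compare $G$ with the sum \eqref{eq:phi}. The terms with $g(m)\ge h$ form a
final segment and total at most $G$. Each other term is at most $G$, and these terms
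grow geometrically, since $g(m)/g(m-1)=1+D/m\ge1+1/160$. They total at most $161G$.
Hence $F\le162G$.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
Let $N=2^n$ with $n\ge40$, let $k\ge2$ and $h\ge1$ be integers, and define $F$ by
\eqref{eq:F}. For every distance algorithm for nearest neighbor search, range search or
range count, there is an input of type $(2,k,h)$ on which its cost is $\Omega(NF)$, with
an absolute implied constant. The input has $c_q=c_r=2$, and each query has exactly one
point in range. We may further require either $i_t(\T_q)=0$ or $\theta=0$, whichever we
choose.
\end{thm}

\begin{proof}
Take the layout of Lemma \ref{lem:layout}, with variant (i) or (ii), and the target sets
of Lemma \ref{lem:cost}. The input has type $(2,k,h)$ by Lemma \ref{lem:width} and the
bound $i_t(\T_q)+\theta\le10TN$. Since $wJ\ge2$, the cost is at least
$(N-2)wJ\ell/12=\Omega(NF)$.
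\end{proof}

Thus each of $i_t$ and $\theta$ is needed even when the other vanishes. Combining the
theorem with Theorem \ref{thm:upper} gives the following rates.

\begin{cor}\label{cor:tight}
Fix $c\ge2$ and one of the three problems, and let $N\ge2^{40}$ be a power of two. The
least worst-case cost of a distance algorithm on inputs of type $(c,k,h)$ is
\begin{enumerate}
\item[(a)] $\Theta(N\min\{h,\log^kN\})$ for each fixed $k\ge2$, uniformly in $h$;
\item[(b)] $\Theta(N\min\{kh,N\})$, uniformly in $k\ge2$ and $h$, whenever $k\ge4\log N$
or $h\le\log N$.
\end{enumerate}
Algorithm \ref{alg} with cached distances attains these bounds.
\end{cor}

\begin{proof}
For fixed $k$ we have $\Phi_D(k,h)=\Theta(\min\{h,D^k\})$, and $D=\Theta(\log N)$ in both
theorems. This gives (a). For the upper bound in (b), note that $\Phi_D(k,h)\le kh$ and
that there are only $N^2$ pairs. For the lower bound, the case $k\ge4n$ is part of
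\eqref{eq:F}. If $h\le n$, every term of $\Phi_{\lfloor n/20\rfloor}(k,h)$ is at least
$h/20$.
\end{proof}

For the remaining values of $k\ge2$ and $h$, the two bounds have the same form and differ
only in the constant in $D=\Theta(\log N)$. For fixed $c$, this leaves a factor of at most
$2^{O(k)}$.

The corollary excludes the natural candidates for a general bound free of $i_t$ and
$\theta$. By (a), no distance algorithm has cost $f(c_q,c_r,|R^*|)\,N\log^CN$ for a
function $f$ and an absolute constant $C$. By (b), with $k=4\log N$ and $h=N$, none has cost
$(c_qc_r|R^*|)^{O(1)}N^{2-\gamma}$ for a fixed $\gamma>0$. The hard inputs have aspect ratio
$2^{O(h+\log N)}$. In particular, $\Omega(N\log N)$ evaluations are already needed at
polynomial aspect ratio with $c_q=c_r=2$ and $|R^*|\le2$.

These statements concern the parameters of the general bound \eqref{eq:plug}. The
specialized nearest neighbor bounds of \citet[Theorem 2]{plug} and \citet{near} also involve
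the expansion constant of $S_r\cup\{q\}$. That constant is $N+1$ on our inputs, so Theorem
\ref{thm:lower} neither contradicts those bounds nor shows that they are tight.

\subsection{Euclidean inputs}

Theorem \ref{thm:lower} uses general metrics to hide the targets. For the traversal itself
nothing needs to be hidden, and three dimensions suffice.

\begin{thm}\label{thm:euclid}
Let $N,k,h,F$ be as in Theorem \ref{thm:lower}. For the nearest neighbor rule, there is an
input of type $(2,k,h)$ in Euclidean $\mathbb{R}^3$ on which Algorithm \ref{alg} calls
\texttt{Score()} $\Omega(NF)$ times.
\end{thm}

\begin{proof}
Take the layout of Lemma \ref{lem:layout} and variant (i). Use one target set for all
queries, and write $f=f_q$. For a leaf $x$ of either tree, let $\phi(x)$ be the sum of
$\frac342^{s(v)}$ over the nodes $v$ of that tree for which $v1$ is a prefix of $x$. Place
each query $q$ at $(0,0,\phi(q))$, and each reference point $p$ at
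\[
(\rho+f(p))\,\big(\cos(\phi(p)/\rho),\ \sin(\phi(p)/\rho),\ 0\big),
\]
where $\rho$ is large. The queries are equally spaced at distance $\frac32$. Their tree is
still a cover tree, since its level $\sigma\ge0$ consists of multiples of $\frac322^\sigma$.

As $\rho\to\infty$, the distance between reference points $p$ and $p'$ tends to the length
of $(\phi(p)-\phi(p'),\,f(p)-f(p'))$. Scales drop by at least $5$ along edges, so the first
coordinate has absolute value between $\frac{30}{31}d(p,p')$ and $\frac{32}{31}d(p,p')$. The
second has absolute value at most $\frac34d(p,p')$. For large $\rho$, therefore,
\[
0.9\,d(p,p')\le\|p-p'\|\le1.3\,d(p,p').
\]
Covering and separation persist because $1.3\cdot\frac34<1<0.9\cdot\frac32$. The distances
from $p$ fall into bands, one for each ancestor. Successive bands are more than a factor $2$
apart, so $(\Delta,2\Delta]$ meets at most one of them, and $c_r=2$. Also $i_t(\T_q)=0$ and
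$\theta\le(5T+2)N$.

The point $o$ is still the nearest neighbor of every query, and $\|q-p\|-\|q-o\|\to f(p)$.
The inequalities that caused pruning in Lemma \ref{lem:width} were strict. Its proof
therefore applies for large $\rho$, with $\|q-o\|$ in place of $L$, and gives $|R^*|\le k$.

On the other hand, a non-leaf node $v$ above a target has
$f(p_v)\le\frac382^{s(v)}+\epsilon<\lambda_v$, so for large $\rho$ it is never pruned. The
blocks contain $wJ\ell$ such nodes, all of negative scale. Each is expanded separately for
each of the $N$ query leaves.
\end{proof}

\section{Range search with a margin}\label{sec:range}

For range search, \citet[Theorem 5]{plug} bound $|R^*|$ by assuming that few points enter the
range when $[l,u]$ is widened to $[(1-\alpha)l,(1+\alpha)u]$. Put
$\beta=\lceil\log(1+1/\alpha)\rceil$. In the most favorable case, $S_q=S_r$ has expansion
constant $c$, the tree has no imbalance, and the widened range is empty for every query. Their
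bound is then $O(c^{\beta+8}N)$. The term $\beta$ in the exponent cannot be avoided.

\begin{thm}\label{thm:range}
Let $c\ge2$ be an integer, let $0<\alpha<1/7$, and let $N=c^n$ with $n\ge\beta-1$. There are a
set $S_q=S_r$ of $N$ points with expansion constant $c$, a cover tree of imbalance $0$, and a
range whose widening is empty for every query, with the following property. Suppose an algorithm
is given the tree, learns distances only by evaluating them, and solves range search or range
count with probability at least $2/3$ on every metric input. Then it makes at least
$c^{\beta-1}N/12$ evaluations in expectation on this input.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:ultra} with $s(v)=n-|v|$. The imbalance is $0$, and the nonzero distances
are $\frac342^i$ for $1\le i\le n$. Let $b=\beta-1\ge3$, $r=\frac342^b$ and $l=u=r+\frac32$.
Since $1/\alpha>2^b-1\ge2^{b-1}+1$, we have $(1-\alpha)l>r$. Also
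$(1+\alpha)u\le\frac87\cdot\frac54r<2r$. The widened range therefore contains no distance.

Take any pair $x,y$ at distance $r$, and raise that one distance to $r+\frac32$. The result is a
metric, since any third point is at distance at least $r$ from one of $x,y$ and at least
$\frac32$ from the other. The same tree is still a cover tree, since $r+\frac32<2^b$. The answer
for $x$ has changed. As in Lemma \ref{lem:cost}, the algorithm must evaluate $d(x,y)$ on the
original input with probability at least $1/3$. There are $N(c-1)c^{b-1}/2\ge Nc^b/4$ such pairs.
\end{proof}

\section{Conclusion}

We have examined three ways to improve the plug-and-play bound of \citet{plug}. Choosing a
different cover tree changes the imbalance by at most $5N$ (Theorem \ref{thm:imb}). A closer
analysis replaces the product $kh$ by $\Phi_D(k,h)$ in the number of distance evaluations, and
gives an $O(N\log^kN)$ runtime when the expansion constant, $k$ and the cost of the rules are
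bounded (Theorem \ref{thm:upper}). For bichromatic nearest neighbor search and range search in
general metrics, with bounded expansion constant and $k\ge2$, no other algorithm improves on this
number of evaluations beyond constant factors and the constant in $D=\Theta(\log N)$ (Theorem
\ref{thm:lower}).

We have not determined the best dependence on $c_r$. It would also be interesting to know how much
of Theorem \ref{thm:lower} survives for algorithms that can read coordinates in a Euclidean space
of fixed dimension, where Theorem \ref{thm:euclid} covers only the standard traversal.

\end{document}
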